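# Uniform Approximation of Barron Functionals by Neural Networks: Sharp Rates and the Return of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functionals in the Barron spectral space of Yang and Xiang are approximated by $m$ neurons with mean-square error $O(m^{-1/2})$. We determine the error at the worst input. For input classes with decay exponent $\alpha$, the rate of two-layer ReLU networks is $m^{-\min\{\alpha,1/2\}}$ up to logarithms. On weighted $\ell_p$ balls with $p<\infty$, the best error of any network with $m$ first-layer units has exact order $m^{-\alpha}(\log m)^{-(1+\alpha)(s-1)}$, where $s$ is the Barron smoothness. For Lipschitz inputs of $d$ variables in a wavelet basis, $\alpha=1/d$, so the curse of dimensionality returns at every depth. A bound on the interaction order improves the exponent, and we find the improved exponent for $\alpha<1/2$.

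## 1 Introduction

Neural networks whose inputs are functions are now a common tool for solving families of partial differential equations. Most of them begin by taking finitely many linear measurements of the input $v$, such as point values in DeepONet [2] or basis coefficients. Whatever the later layers do, a network with $m$ first-layer units then has the form
$$v\longmapsto G\big(\ell_1(v),\dots,\ell_m(v)\big),\qquad \ell_1,\dots,\ell_m\ \text{linear}. \tag{1}$$

Yang and Xiang [1] pointed out that the error bound for DeepONet contains a term $m^{-1/d}$, which comes from sampling a Lipschitz function of $d$ variables at $m$ points. To avoid it, they expanded $v=\sum_i b_i\Phi_i$ in an arbitrary Schauder basis and extended Barron's spectral space [3] to functionals of the sequence $b$. They obtained the rate $O(m^{-1/2})$. However, the DeepONet bound holds for every input, while the norm in [1] averages over independent coefficients. This paper asks whether the Barron condition also removes the term $m^{-1/d}$ at the worst input.

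**Error of coordinate truncation.** A Barron functional is Lipschitz for the norm $|b|_\infty$. On the boxes $|b_i|\le Ci^{-\alpha}$ considered in [1], keeping $m$ coefficients therefore costs $O(m^{-\alpha})$. This is the mechanism behind the cutoff theorem of [1]. One would expect (1) to do much better, since the $\ell_j$ may be fitted to the functional. For instance, a linear functional or a single Fourier mode needs only one measurement. Additional smoothness of the functional might also be expected to help. We show that fitting and smoothness together gain only a power of $\log m$.

Several uniform upper bounds are known. Klusowski and Barron [4] proved such bounds on finite dimensional cubes, with a factor that grows like the square root of the dimension. Sonoda et al. [5] proved the uniform rate $m^{-1/2}$ on compact subsets of a Hilbert space. For coefficient sequences, this requires the input class to be bounded in $\ell_2$.

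Lower bounds in infinite dimensions were obtained by Lanthaler and Stuart [6] and by Jiao [7] for classes defined by derivative bounds, and by Jiao and McKeague [8] for anchored tensor classes. These bounds limit the size of the whole network, so they do not apply to (1) with unrestricted $G$. Approximations of the form (1) are studied in mean square in the theory of active subspaces [9]. We know of no earlier determination of their uniform rate on a Barron class of functionals.

Our lower bound uses a functional in which a few leading coefficients select the direction of the gradient among $2m$ small coefficients. To show that no $m$ measurements capture all these directions, we use the rigidity of orthonormal systems with bounded higher moments, due to Malykhin [10], and the construction of limited independence from linear codes [11]. The matching upper bound shows that frequencies below a multiple of $(\log m)^{1+\alpha}$ cannot produce that many directions. It uses a weighted Taylor truncation of the kind familiar from parametric PDEs [12].

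The contributions of this paper are the following.

- We find the uniform rate of two-layer ReLU networks, up to logarithms, on every convex solid input class with decay exponent $\alpha$. For $\alpha\le1/2$, no depth or activation improves the exponent (Theorem 1).
- We find the exact order of the best error of (1) on weighted $\ell_p$ balls, $p<\infty$. For $\alpha<1/2$, two-layer cosine networks attain it (Theorem 2).
- For $\alpha<1/2$ and functionals whose finite dimensional summands involve at most $q\ge2$ coefficients, we show that the exponent is $\alpha q/(q-1)$ (Theorem 3).

## 2 Barron Spectral Space and Classes of Inputs

We identify $v=\sum_i b_i\Phi_i$ with its coefficient sequence $b$, and write $|\cdot|_p$ for the $\ell_p$ norm. Let $\mathbb K$ be the set of finitely supported integer sequences. For a finitely supported real sequence $\omega$, put $e_\omega(b)=\exp(2\pi\mathrm i\,\omega\cdot b)$.

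**Definition 1 (Barron spectral space [1]).** For $s\ge1$, the space $\mathcal B_s$ consists of the functionals $f=\sum_{k\in\mathbb K}a_ke_k$ with $a_{-k}=\overline{a_k}$ and
$$\|f\|_{\mathcal B_s}=\sum_{k}\big(1+(2\pi|k|_1)^s\big)|a_k|<\infty .$$
Its unit ball is $\mathcal F_s$. We say that $f$ has *interaction order* at most $q$ if $a_k=0$ whenever $k$ has more than $q$ nonzero entries. The set of such $f\in\mathcal F_2$ is $\mathcal F_{2,q}$.

Grouping frequencies by support writes $f$ as a sum of finite dimensional functionals, as in [1], and $q$ bounds their dimensions. The main space of [1] is $\mathcal B_2$.

**Definition 2 (Uniform errors).** For $K\subset(-\frac12,\frac12)^{\mathbb N}$, put $\|f\|_K=\sup_{b\in K}|f(b)|$. For a class $\mathcal F$, define
$$D_m(\mathcal F,K)=\sup_{f\in\mathcal F}\ \inf_{\ell,\,G}\ \|f-G\circ\ell\|_K ,$$
where $\ell=(\ell_1,\dots,\ell_m)$ is any linear map into $\mathbb R^m$ and $G:\mathbb R^m\to\mathbb R$ is any function. Define $E^\sigma_m(\mathcal F,K)$ in the same way, with the infimum restricted to two-layer networks
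$$c_0+\sum_{j=1}^m c_j\,\sigma\big(\ell_j(b)-\zeta_j\big).$$

Both $\ell$ and $G$ may depend on $f$, and the weights are unrestricted. Clearly $D_m\le E_m^\sigma$.

We measure the size of $K$ by
$$\rho(N)=\sup_{b\in K}\sup_{|S|=N}\min_{i\in S}|b_i|,\qquad \bar\rho_m(K)=\sup_{b\in K}\sup_{|S|=m}\Big(\frac1m\sum_{i\in S}b_i^2\Big)^{1/2}.$$
Sorting the entries gives
$$\bar\rho_m(K)^2\le\frac1m\sum_{l\le m}\rho(l)^2. \tag{2}$$

**Assumption 1 (Decay exponent $\alpha$).** The set $K$ is convex and solid, where solid means that $b\in K$ and $|b_i'|\le|b_i|$ for all $i$ imply $b'\in K$. Moreover, $\rho(N)\asymp N^{-\alpha}$ for some $\alpha>0$.

**Example 1.** Fix $0<r<\frac12$. For $\beta>0$ and $1\le p\le\infty$, the ball
$$U_{\beta,p}=\{b:\ |(i^\beta b_i)_{i\ge1}|_p\le r\}$$
satisfies Assumption 1 with $\alpha=\beta+1/p$. The case $p=\infty$ gives the boxes of [1].

Throughout, implied constants depend only on $K$, $s$ and $q$. Asymptotic bounds are asserted for all sufficiently large $m$.

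## 3 Uniform Approximation of Functionals in the Barron Spectral Space

The first theorem describes when the exponent $1/2$ survives at the worst input. All three theorems are proved in Section 5.

**Theorem 1.** **(i)** *For any $K\subset(-\frac12,\frac12)^{\mathbb N}$, $f\in\mathcal B_2$ and $m\geq 1$, there is a network*
$$f_m(b)=c_0+\sum_{j=1}^mc_j\,\mathrm{ReLU}(w_j\cdot b-\zeta_j)$$
*with $\|f-f_m\|_K\le16\,\bar\rho_m(K)\|f\|_{\mathcal B_2}$.*

*If $K$ satisfies Assumption 1, the following also hold.*

**(ii)** *For every $s\ge1$,*
$$D_m(\mathcal F_s,K)\gtrsim m^{-\alpha}(\log m)^{-2(1+\alpha)(s-1)-1/2}.$$

**(iii)** *With an additional factor $\sqrt{\log m}$ on the right when $\alpha=1/2$,*
$$m^{-\min\{\alpha,1/2\}}(\log m)^{-3-2\alpha}\lesssim E^{\mathrm{ReLU}}_m(\mathcal F_2,K)\lesssim m^{-\min\{\alpha,1/2\}}.$$

**(iv)** *There is a single $f\in\bigcap_{s\ge1}\mathcal B_s$ such that*
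$$\inf_{\ell,G}\|f-G\circ\ell\|_K\gtrsim m^{-\alpha}e^{-\sqrt{\log_2m}}$$
*for all large $m$, where $\ell$ and $G$ are as in Definition 2.*

Part (i) adapts the usual sampling argument [3, 4], and the new content lies in the lower bounds. They show that the exponent $1/2$ holds uniformly exactly when $\alpha\ge1/2$. Below this threshold the obstruction is in the first layer, so later layers cannot repair it. By (iv), it already occurs for one fixed functional of infinite Barron smoothness.

## 4 Reducing the Number of Measurements

We next find exactly how much is gained by fitting the measurements to the functional. This is our main result.

**Theorem 2.** *Let $K=U_{\beta,p}$ with $\beta>0$ and $1\le p<\infty$, and put $\alpha=\beta+1/p$. For every $s\ge1$,*
$$D_m(\mathcal F_s,K)\asymp m^{-\alpha}(\log m)^{-(1+\alpha)(s-1)}. \tag{3}$$
*If $\alpha<1/2$, then $E^{\cos}_m(\mathcal F_s,K)$ has the same order. Both upper bounds also hold for $p=\infty$.*

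Thus the smoothness $s$ affects only the logarithm. For $\alpha<1/2$, one hidden layer of cosines is optimal up to a constant among all methods of the form (1).

The extremal functionals for (3) have interaction order growing with $m$. The examples worked out in [1] have summands of dimension one, two or three. For bounded order, the gain over truncation is a power of $m$.

**Theorem 3.** *Let $K$ satisfy Assumption 1 with $\alpha<1/2$. For $q=1,2$,*
$$D_m(\mathcal F_{2,q},K)\asymp m^{-2\alpha}.$$
*For $q\ge3$,*
$$m^{-\alpha q/(q-1)}(\log m)^{-(q-1)/2}\lesssim D_m(\mathcal F_{2,q},K)\lesssim m^{-\alpha q/(q-1)}.$$
*The logarithm can be omitted when $K=U_{\beta,p}$ with $p<\infty$.*

The exponents for $q=1,2,3,4,\dots$ are therefore $2\alpha,\ 2\alpha,\ \frac32\alpha,\ \frac43\alpha,\dots$. Pair interactions cost no more than additive terms, and each further order lowers the exponent.

## 5 Proofs of Theorems 1, 2 and 3

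### 5.1 Proof of Theorem 1 and related lemmas

**Outline.**

**(i)** Write $f$ as an average of neurons and sample it (Lemma 1).

**(ii)** From a family of characters with bounded moments, build a functional that separates two inputs with equal measurements (Lemma 2).

**(iii)** Construct such a family on very few coordinates (Lemma 3).

**Lemma 1.** *Let $F(b)=\mathbb E\,\psi(w\cdot b)$ for a random pair $(\psi,w)$, where $\psi$ is $1$-Lipschitz, $\psi(0)=0$, and $w$ is finitely supported with $|w|_1\le1$. Then some $m$ realizations satisfy*
$$\sup_{b\in K}\Big|F(b)-\frac1m\sum_{j=1}^m\psi_j(w_j\cdot b)\Big|\le8\bar\rho_m(K).$$

*Proof.* Take independent copies $(\psi_j,w_j)$ and independent signs $\varepsilon_j$, and put $\xi=\frac1m\sum_j\varepsilon_jw_j$. By Theorem A in the Appendix, the expected error is at most $4\,\mathbb E\sup_{b\in K}|\xi\cdot b|$.

Given $b$, separate the $m$ indices of $\operatorname{supp}\xi$ at which $|b_i|$ is largest, or all of them if there are fewer. They contribute at most $|\xi|_2\sqrt m\,\bar\rho_m$. At the remaining indices $|b_i|\le\bar\rho_m$, so these contribute at most $|\xi|_1\bar\rho_m$. Finally, $|\xi|_1\le1$ and $\mathbb E|\xi|_2^2\le1/m$. ∎

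**Lemma 2.** *Let $J,T$ be disjoint sets of coordinates with $|J|=n$ and $|T|=N=2m$, and let $t,h,n'$ be positive integers. Let $u_i\in\{0,1\}^J$, $i\in T$, be distinct vectors with at most $n'$ ones each. Suppose that, for uniform $z\in\{0,1\}^J$, the characters $\chi_i(z)=(-1)^{u_i\cdot z}$ satisfy*
$$\Big(\mathbb E\Big|\sum_ic_i\chi_i\Big|^{2t}\Big)^{1/(2t)}\le A|c|_2\qquad(c\in\mathbb R^T). \tag{4}$$
*Put $H=n'h$. Suppose that $0<\delta\le1/(4\pi AH)$ and*
$$\frac z{2h}+\delta x\in K\quad\text{for all } z\in\{0,1\}^J \text{ and all } x\in\mathbb R^T\text{ with }|x|_{2t}\le N^{1/(2t)}. \tag{5}$$
*Define*
$$F(b)=\frac1N\sum_{i\in T}\sin(2\pi Hb_i)\cos(2\pi h\,u_i\cdot b).$$
*Then for every linear $\ell$ into $\mathbb R^m$ there are $b^\pm\in K$, supported in $J\cup T$ and equal on $J$, such that*
$$\ell(b^+)=\ell(b^-),\qquad F(b^+)=-F(b^-)\ge H\delta/A.$$
*Moreover, $\|F\|_{\mathcal B_s}\le1+(4\pi H)^s$. Consequently, $f=F/\|F\|_{\mathcal B_s}$ satisfies*
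$$\inf_{\ell,G}\|f-G\circ\ell\|_K\gtrsim\delta H^{1-s}/A. \tag{6}$$

*Proof.* The Fourier coefficients of $F$ have total modulus at most $1$, and its frequencies satisfy $|k|_1\le2H$. This gives the norm bound.

Let $P$ be the orthogonal projection of $\mathbb R^T$ onto $\mathbb R^T\cap\ker\ell$, and put $\chi=(\chi_i)_{i\in T}$. The characters are orthonormal, so
$$\mathbb E\,(P\chi)\cdot\chi=\operatorname{tr}P\ge N/2.$$
Each row of $P$ has Euclidean norm at most $1$, so (4) gives $\mathbb E|P\chi|_{2t}\le AN^{1/(2t)}$. Comparing these two expectations, we find $z$ with $P\chi(z)\ne0$ such that
$$x=N^{1/(2t)}\frac{P\chi(z)}{|P\chi(z)|_{2t}}\quad\text{satisfies}\quad\frac1N\,x\cdot\chi(z)\ge\frac1{2A}.$$

Put $b^\pm=z/(2h)\pm\delta x$. These points lie in $K$ and have equal measurements, and $F(b^-)=-F(b^+)$. Let $\tau=2\pi H\delta\le1/(2A)$. Since $|\sin\theta-\theta|\le\theta^2/2$ and $|x|_2^2\le N$,
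$$F(b^+)=\frac1N\sum_i\chi_i(z)\sin(\tau x_i)\ge\frac\tau{2A}-\frac{\tau^2}2\ge\frac\tau{4A}\ge\frac{H\delta}A.$$
Any $G\circ\ell$ takes the same value at $b^+$ and $b^-$, which proves (6). ∎

**Lemma 3.** *If $N\ge2$ and $n=\lceil2t\log_2N\rceil$, there are $N$ distinct vectors in $\{0,1\}^n$ for which (4) holds with $A=\sqrt{2t}$.*

*Proof.* Choose the vectors one at a time in $\mathbb F_2^n$, each time avoiding all sums of at most $2t-1$ earlier vectors, including the empty sum. This excludes at most $N^{2t-1}<2^n$ vectors. Every set of at most $2t$ chosen vectors is linearly independent, so the corresponding characters are independent uniform signs. The moment in (4) therefore equals that of a sum of fully independent signs. Apply Theorem B with degree one. ∎

*Proof of Theorem 1.* **(i)** Write
$$f(b)=a_0+\sum_{k\ne0}|a_k|\,g_k(w_k\cdot b),\qquad w_k=\frac k{|k|_1},\quad g_k(z)=\cos(\lambda_kz+\arg a_k), \tag{7}$$
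where $\lambda_k=2\pi|k|_1$. For $|z|\le\frac12$, Taylor's formula gives
$$g_k(z)-g_k(0)=\int\big[\mathrm{ReLU}(z-\zeta)-\mathrm{ReLU}(-\zeta)\big]\,d\nu_k(\zeta).$$
Here $\nu_k$ has density $g_k''$ on $[-\frac12,\frac12]$ and an atom $g_k'(-\frac12)$ at $-\frac12$. Its total variation is at most $\lambda_k+\lambda_k^2\le2\lambda_k^2$.

Hence $f(b)-f(0)=V\,\mathbb E\,\psi(w\cdot b)$, with $V\le2\|f\|_{\mathcal B_2}$ and $\psi(z)=\pm[\mathrm{ReLU}(z-\zeta)-\mathrm{ReLU}(-\zeta)]$. Lemma 1 gives the claim.

**(ii)** Solidity and the definition of $\rho$ give the following fact.

$(*)$ *For every finite set $S$ and every $N$, there is a set $T$ of $N$ coordinates, disjoint from $S$, such that $K$ contains every vector supported in $T$ with entries at most $\rho(N+|S|)/2$ in modulus.*

Take $N=2m$, $t=\lceil\log_2N\rceil$, and the vectors of Lemma 3, with $n'=n\asymp(\log m)^2$. Use $(*)$ to choose a set $J$ of size $n$. Use it again, with $S=J$, to choose $T$. Set
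$$h=\lceil2/\rho(n)\rceil,\qquad\delta=\rho(N+|S|)/8. \tag{8}$$
In (5) we have $|x|_\infty\le N^{1/(2t)}\le2$. Both $z/(2h)$ and $\delta x$ therefore lie in $\frac12K$, and (5) follows from convexity.

Here $H\asymp(\log m)^{2(1+\alpha)}$, $A\asymp\sqrt{\log m}$ and $\delta\asymp m^{-\alpha}$. In particular $\delta AH\to0$, so (6) applies and proves (ii).

**(iii)** The upper bound follows from (i) and (2). For $\alpha\le1/2$, the lower bound follows from (ii).

For $\alpha>1/2$, let $n$ be a parameter and choose $J$ and $h$ as above. Any sign pattern $\epsilon:\{0,1\}^J\to\{\pm1\}$ has a Walsh expansion with $\sum_u|\hat\epsilon(u)|\le2^{n/2}$. The functional
$$F_\epsilon(b)=\sum_u\hat\epsilon(u)\cos(2\pi h\,u\cdot b)$$
equals $\epsilon(z)$ at $z/(2h)\in K$, and $\|F_\epsilon\|_{\mathcal B_2}\lesssim2^{n/2}n^{2+2\alpha}$.

On $\mathbb R^J$, a network with $m$ neurons has $m(n+2)+1$ parameters. By Theorem C, we can choose $n$ with $2^n\asymp m(\log m)^2$ so that these networks do not shatter the $2^n$ points $z/(2h)$. For some $\epsilon$, every network then has error at least $1$ on $F_\epsilon$. Normalizing gives the lower bound $m^{-1/2}(\log m)^{-3-2\alpha}$.

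**(iv)** Carry out the construction in (ii) for $m=2^j$, $j\ge j_0$, obtaining $J_j$, $T_j$ and $F_j$. When choosing $T_j$, take
$$S=J_j\cup\bigcup_{i<j}(J_i\cup T_i).$$
Since $|S|\lesssim2^j$, we still have $\delta\asymp2^{-j\alpha}$. For each $s$, the norms $\|F_j\|_{\mathcal B_s}$ grow at most polynomially in $j$. Thus $f=\sum_je^{-\sqrt j}F_j$ lies in every $\mathcal B_s$.

Consider the points $b^\pm$ of stage $j$. For $i<j$, the functional $F_i$ does not depend on the coordinates in $T_j$, so $F_i(b^+)=F_i(b^-)$. For $i>j$, both points vanish on $T_i$, so $F_i(b^\pm)=0$. As $H\ge A$, we obtain
$$f(b^+)-f(b^-)\gtrsim e^{-\sqrt j}\,2^{-j\alpha}.$$
For general $m$, take $j=\lceil\log_2m\rceil$. ∎

### 5.2 Proof of Theorem 2

In this subsection $K=U_{\beta,p}$ with $1\le p\le\infty$, and $\alpha=\beta+1/p$. We first show that the infinitely many low frequencies are close to one space of controlled dimension.

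**Lemma 4.** *There is a constant $C_0$ with the following property. For every integer $n\ge1$, there is a set $\Theta$ of at most $e^{C_0n}$ finitely supported real sequences such that every $e_k$ with $|k|_1\le R:=n^{1+\alpha}$ lies within $e^{-n}$, in $\|\cdot\|_K$, of the complex span of $\{e_\omega:\omega\in\Theta\}$.*

*Proof.* Put $W_j=e\max\{1,(j/n)^{\beta/2}\}$. We first write $k=\hat k+k'$, where $\hat k$ takes at most $e^{Cn}$ values and
$$\sum_j|k_j'|\,|y_j|\,W_j\le en\qquad(y\in K). \tag{9}$$

Suppose $p<\infty$. Let $g(x)=\min\{x^\beta,x^{\beta/2}\}$ and $\tau_j=g(j/n)$, so that $W_j=e(j/n)^\beta/\tau_j$. Round $k_j$ toward zero to an integer multiple $\hat k_j=l_jn^\alpha\tau_j^p$. Then $\sum_j|l_j|\tau_j^p\le n$. The number of such integer sequences is at most
$$e^n\prod_j\sum_{l\in\mathbb Z}e^{-|l|\tau_j^p}=e^n\prod_j\coth\frac{\tau_j^p}2\le\exp\Big(n+n\int_0^\infty\log\coth\frac{g(x)^p}2\,dx\Big)=e^{Cn}.$$
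Since $|k'|_1\le R$ and $|k_j'|\le n^\alpha\tau_j^p$, Hölder's inequality bounds the left side of (9) by
$$en^{-\beta}R^{1-1/p}\Big(\sum_j|k_j'|\tau_j^{-p}|j^\beta y_j|^p\Big)^{1/p}\le en^{-\beta}R^{1-1/p}n^{\alpha/p}=en.$$

If $p=\infty$, round $k_j$ toward zero to $\hat k_j=l_jj^\alpha$ for $j\le n$, and put $\hat k_j=0$ for $j>n$. Then $\sum_j|l_j|(j/n)^\alpha\le n$, and the same count applies. The ranges $j\le n$ and $j>n$ each contribute at most $ern$ to the sum in (9), and $2r<1$.

Next, expand
$$e_k(y)=e_{\hat k}(y)\sum_\nu\frac{(2\pi\mathrm ik')^\nu y^\nu}{\nu!}$$
over finitely supported multi-indices $\nu$. Keep those in $\Lambda=\{\nu:\prod_jW_j^{\nu_j}\le e^{20n}\}$. By (9), the omitted terms have total modulus at most
$$e^{-20n}\exp\Big(2\pi\sum_j|k_j'||y_j|W_j\Big)\le e^{(2\pi e-20)n}\le e^{-2n}.$$
With $\theta=4/\beta$, we have $W_j^{-\theta}=e^{-\theta}\min\{1,(n/j)^2\}$. Hence
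$$|\Lambda|\le e^{20\theta n}\prod_j(1-W_j^{-\theta})^{-1}\le e^{Cn}.$$

Finally, replace each $y^\nu$ by
$$\prod_j\Big(\frac{e^{2\pi\mathrm i\eta y_j}-1}{2\pi\mathrm i\eta}\Big)^{\nu_j}.$$
This converges uniformly to $y^\nu$ as $\eta\to0$. It lies in the span of $\{e_{\eta\nu'}:\nu'\in\Lambda\}$, because $\Lambda$ is downward closed. The finitely many retained coefficients are bounded uniformly in $k$, so one small $\eta$ keeps the total error below $e^{-n}$ for all $k$. Take for $\Theta$ the set of all $\hat k+\eta\nu$ with $\nu\in\Lambda$. ∎

In the remaining upper bounds we may assume that $f$ has finitely many frequencies. Indeed, its symmetric partial sums converge uniformly and stay in the same class. For $f\in\mathcal F_s$, define
$$\mu_i=\sum_{k\ne0}|a_k|\,|k|_1^{s-1}|k_i|,\qquad\text{so that}\quad\sum_i\mu_i\le1. \tag{10}$$
Given a set $I$ of coordinates, we write $b=y+x$, where $y$ is supported in $I$ and $x$ outside $I$.

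**Proposition 1.** *Let $M,n\ge1$ be integers, and let $R,\Theta$ be as in Lemma 4. Split $f=f^{\rm lo}+f^{\rm hi}$ according to whether $|k|_1\le R$ or $|k|_1>R$. There are a set $I$ with $|I|\le2M$ and complex-valued linear forms $L_\omega$ such that, for all $b\in K$,*
$$|f^{\rm hi}(b)-f^{\rm hi}(y)|\le2\pi R^{1-s}M^{-\alpha}, \tag{11}$$
$$\Big|f^{\rm lo}(b)-f^{\rm lo}(y)-\operatorname{Re}\sum_{\omega\in\Theta}e_\omega(y)L_\omega(x)\Big|\le20M^{-\alpha}\big(RM^{-\beta}+e^{-n}\big). \tag{12}$$

*Proof.* Let $I=\{i\le M\}\cup\{i:\mu_i>1/M\}$. Then $|I|\le2M$ and $|x|_\infty\le|x|_p\le M^{-\beta}$. The sequence $(\mu_i)_{i\notin I}$ has $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/M$. Its norm in the exponent conjugate to $p$ is therefore at most $M^{-1/p}$. It follows that
$$\sum_{k\ne0}|a_k|\,|k|_1^{s-1}|k\cdot x|\le\sum_i\mu_i|x_i|\le M^{-\alpha}. \tag{13}$$
Since $|e_k(b)-e_k(y)|\le2\pi|k\cdot x|$, this proves (11).

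For $0<|k|_1\le R$, let $\sum_\omega c_{k\omega}e_\omega$ be the approximation from Lemma 4. Since $y\in K$,
$$\Big|e_k(b)-e_k(y)-2\pi\mathrm i(k\cdot x)\sum_\omega c_{k\omega}e_\omega(y)\Big|\le2\pi^2|k\cdot x|^2+2\pi e^{-n}|k\cdot x|.$$
Also $|k\cdot x|\le RM^{-\beta}$. Multiply by $|a_k|$, sum, and use (13). This gives (12) with
$$L_\omega(x)=2\pi\mathrm i\sum_{0<|k|_1\le R}a_kc_{k\omega}\,k\cdot x.\qquad∎$$

*Proof of Theorem 2.* **Upper bound for $D_m$.** Take $M=\lfloor m/4\rfloor$ and $n=\lfloor C_0^{-1}\log M\rfloor$. Measure the coordinates in $I$ and the real and imaginary parts of each $L_\omega(x)$. These are at most $4M\le m$ linear measurements, and they determine
$$f(y)+\operatorname{Re}\sum_\omega e_\omega(y)L_\omega(x).$$
By Proposition 1, the error is $O\big(m^{-\alpha}(R^{1-s}+Rm^{-\beta}+e^{-n})\big)$, where $R\asymp(\log m)^{1+\alpha}$. The last two terms in the bracket decay like powers of $m$, so the first dominates.

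**Lower bound.** Let $p<\infty$ and fix an integer $t\ge p/2$. Lemma 3 gives $n'=n\asymp\log m$ with $A$ constant. Take
$$J=\{1,\dots,n\},\quad T=\{n+1,\dots,n+N\},\quad h=\lceil n^\alpha/r\rceil,\quad\delta=\tfrac r2(n+N)^{-\alpha}. \tag{14}$$
In (5) we have $|x|_p\le N^{1/p}$. Both $z/(2h)$ and $\delta x$ therefore have weighted $\ell_p$ norm at most $r/2$, so (5) holds. Now $H\asymp(\log m)^{1+\alpha}$ and $\delta\asymp m^{-\alpha}$, and (6) gives the lower bound in (3). It applies to $E_m^{\cos}$ as well.

**Cosine networks.** Let $\alpha<1/2$. Take $n=\lfloor C_0^{-1}\log m\rfloor$ and $M=\lceil m^{1-\varepsilon}\rceil$. For a small fixed $\varepsilon>0$, the right side of (12) is $O(m^{-\alpha-c})$ for some $c>0$. It remains to approximate three functionals.

First, apply Lemma 1 to the representation (7) of $f^{\rm hi}$, with $\psi=(g_k-g_k(0))/\lambda_k$. The total weight is
$$\sum_{|k|_1>R}|a_k|\lambda_k\le2\pi R^{1-s}.$$
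By (2), $m$ cosines and a constant give error $O(R^{1-s}m^{-\alpha})$.

Second, treat $f^{\rm lo}(y)$ in the same way on the set $K_I$ of elements of $K$ supported in $I$. The total weight is at most $2\pi$, and
$$\bar\rho_m(K_I)^2\le\frac1m\sum_{l\le2M}\rho(l)^2\lesssim\frac{M^{1-2\alpha}}m.$$
So $m$ cosines and a constant give error $O(m^{-\alpha-\varepsilon(1/2-\alpha)})$.

Third, $\operatorname{Re}\,[e_\omega(y)L_\omega(x)]$ is a sum of two terms $L(b)\cos\vartheta(b)$, where $L$ is real, linear and bounded on $K$, and $\vartheta$ is affine. Each such term is the uniform limit of
$$\frac{\sin(\vartheta+\eta L)-\sin\vartheta}{\eta}\qquad(\eta\to0).$$
Thus $4|\Theta|\le4m$ cosines approximate the sum over $\Theta$ arbitrarily well.

In total, $6m$ neurons give error $O(R^{1-s}m^{-\alpha})$. Replacing $m$ by $\lfloor m/6\rfloor$ completes the proof. ∎

### 5.3 Proof of Theorem 3

*Proof.* **Upper bound.** Since $\mathcal F_{2,1}\subset\mathcal F_{2,2}$, we may assume $q\ge2$. Use (10) with $s=2$, and put $\|x\|_\mu^2=\sum_i\mu_ix_i^2$. From $|k\cdot x|^2\le|k|_1\sum_i|k_i|x_i^2$ and the Cauchy–Schwarz inequality, the Hessian satisfies, at every point,
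$$|\nabla^2f[x,x']|\le4\pi^2\|x\|_\mu\|x'\|_\mu. \tag{15}$$
We also use a rearrangement bound. If $0\le\lambda_i\le1/n$, $\sum_i\lambda_i\le1$ and $0<a<1/\alpha$, then
$$\sum_i\lambda_i|b_i|^a\le\frac1n\sum_{l\le n}\rho(l)^a\lesssim n^{-\alpha a}\qquad(b\in K). \tag{16}$$

Let $n\ge1$ be an integer, and put
$$M=n^{q-1},\qquad I=\{i:\mu_i>1/M\},\qquad J=\{j:\mu_j>1/n\}\subset I.$$
Then $|I|\le M$, and (16) with $M$ in place of $n$ gives $\|x\|_\mu\lesssim M^{-\alpha}$.

We now quantize $y$. Fix $1<\kappa<1/(2\alpha)$. For $j\in J$, put $N_j=n\mu_j>1$, and let $l\ge0$ be the least integer with $n^\alpha|b_j|\le2^{l+1}N_j$. Round $n^\alpha b_j$ toward zero to an integer multiple of $2^{l\kappa}$, and call the result $n^\alpha\hat y_j$. Put $\hat y_j=0$ outside $J$.

As $b$ varies, $\hat y_j$ takes at most $\sum_{l\ge0}4N_j2^{l(1-\kappa)}\lesssim N_j$ nonzero values. Since $\sum_jN_j\le n$, there are $O(n)$ possible pairs $(j,\xi)$ with $\hat y_j=\xi\ne0$. The rounding error satisfies
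$$|b_j-\hat y_j|\le n^{-\alpha}\max\big\{1,(n^\alpha|b_j|/N_j)^\kappa\big\}.$$
We have $\mu_jN_j^{-2\kappa}\le\min\{\mu_j,1/n\}$. Applying (16) with $a=2$ and with $a=2\kappa$ therefore gives
$$\|y-\hat y\|_\mu^2\le\sum_{i\notin J}\mu_ib_i^2+n^{-2\alpha}\sum_{j\in J}\mu_j\Big(1+N_j^{-2\kappa}|n^\alpha b_j|^{2\kappa}\Big)\lesssim n^{-2\alpha}.$$
By (15) and Taylor's formula,
$$|f(b)-f(y)-\nabla f(\hat y)\cdot x|\lesssim\|x\|_\mu^2+\|x\|_\mu\|y-\hat y\|_\mu\lesssim(Mn)^{-\alpha}. \tag{17}$$

It remains to count the measurements needed for
$$\nabla f(\hat y)\cdot x=2\pi\mathrm i\sum_ka_k\,e_k(\hat y)\,k\cdot x.$$
A frequency contributes only if it has a nonzero entry outside $I$. It then has at most $q-1$ nonzero entries in $J$. Each factor $e^{2\pi\mathrm ik_j\hat y_j}$ is a linear combination of $1$ and the indicators $\mathbf 1\{\hat y_j=\xi\}$, $\xi\ne0$. There are $O(n)$ indicators in all, and hence $O(n^{q-1})=O(M)$ products of at most $q-1$ of them.

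Collecting terms and taking real parts gives
$$\nabla f(\hat y)\cdot x=\sum_\nu\psi_\nu(y)L_\nu(x),$$
with $O(M)$ fixed real linear forms $L_\nu$. Together with the coordinates in $I$, these determine the approximation in (17). Thus $O(M)$ measurements give error $O(M^{-\alpha q/(q-1)})$. Take for $n$ the integer part of a small multiple of $m^{1/(q-1)}$.

**Lower bound for $q=1,2$.** We use a classical extreme point argument from the theory of widths [13]. By $(*)$, $K$ contains a cube $[-\delta,\delta]^T$ with $|T|=2m$ and $\delta=\rho(2m)/2\le\frac14$. The intersection of this cube with $\ker\ell$ has an extreme point $x$. At least $m$ coordinates of $x$ equal $\pm\delta$, since otherwise $x$ could be moved both ways within the intersection.

The functional
$$F(b)=\frac1{2m}\sum_{i\in T}(1-\cos2\pi b_i)$$
has interaction order one and bounded $\mathcal B_2$ norm. It satisfies $F(x)-F(0)\gtrsim\delta^2\asymp m^{-2\alpha}$, whereas $\ell(x)=\ell(0)$.

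**Lower bound for $q\ge3$.** In Lemma 2, take distinct vectors $u_i$ with exactly $n'=q-1$ ones. This is possible with $n\asymp m^{1/(q-1)}$, and $F$ then has interaction order $q$. Theorem B gives (4) with $A=(2t)^{(q-1)/2}$.

For general $K$, take $t=\lceil\log_2N\rceil$ and choose $J,T,h,\delta$ as in (8). For $U_{\beta,p}$ with $p<\infty$, take a fixed $t\ge p/2$ and use (14). In both cases $H\asymp m^{\alpha/(q-1)}$, $\delta\asymp m^{-\alpha}$ and $\delta AH\to0$. By (6), the error is at least a constant times $m^{-\alpha q/(q-1)}/A$. ∎

## 6 Applications of the Theorems to Function Inputs and Deep Networks

### 6.1 Sobolev, Hölder and Lipschitz inputs

Let $\{\Phi_i\}$ be a sufficiently regular periodic wavelet basis on $\mathbb T^d$, ordered by level and scaled so that $\|\Phi_i\|_\infty\asymp1$. This is the natural normalization for a Schauder basis of $C(\mathbb T^d)$. Both errors in Definition 2 increase with $K$. Our results therefore apply to any class lying between two sets with the same rates.

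**(i) Besov and Sobolev balls.** Let $\gamma>d/p$. By Theorem D, a sufficiently small ball $K$ of $B^\gamma_{p,p}(\mathbb T^d)$ lies between two sets $U_{\beta,p}$ of different radii, with $\beta=\gamma/d-1/p$. For $p<\infty$, Theorem 2 gives
$$D_m(\mathcal F_s,K)\asymp m^{-\gamma/d}(\log m)^{-(1+\gamma/d)(s-1)}.$$
For all $p\le\infty$, which includes Hölder balls, the two-layer ReLU rate on $\mathcal F_2$ is $m^{-\min\{\gamma/d,1/2\}}$ up to logarithms.

**(ii) Lipschitz balls.** We have $B^1_{\infty,1}\subset W^{1,\infty}\subset B^1_{\infty,\infty}$. Small coefficient balls of both outer spaces satisfy Assumption 1 with $\alpha=1/d$. On a small Lipschitz ball, Theorems 1(ii) and 2 thus give
$$D_m(\mathcal F_s,K)=m^{-1/d+o(1)}\qquad\text{for every }s\ge1.$$
This answers the question in the introduction. Up to logarithms, the sampling term in the DeepONet bound is unavoidable for Barron functionals, even when point values are replaced by the best linear measurements for the given functional.

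The Barron space depends on the normalization of the basis. For an orthonormal basis and inputs bounded in $L^2$, we have $\bar\rho_m(K)\lesssim m^{-1/2}$. Theorem 1(i) then gives the uniform rate $m^{-1/2}$, in agreement with [5].

### 6.2 ReLU networks with a wide second hidden layer

The functions $G$ in our upper bounds can be replaced by networks. Suppose that $K$ is compact in the product topology, as $U_{\beta,p}$ is. The functional $f$ and the finitely supported measurements constructed above are continuous in this topology. If $\|f-G\circ\ell\|_K\le\varepsilon$ with $\varepsilon>0$, put
$$G_\lambda(z)=\min_{b\in K}\{f(b)+\lambda|z-\ell(b)|_2\}.$$
This function is continuous. The oscillation of $f$ on each fiber of $\ell$ is at most $2\varepsilon$. By compactness, for large $\lambda$,
$$f-3\varepsilon\le G_\lambda\circ\ell\le f\quad\text{on }K.$$

Now approximate $G_\lambda$ on $\ell(K)$ by Theorem E, and write $\ell_j=\mathrm{ReLU}(\ell_j+C)-C$ on $K$ for a large constant $C$. Hence the upper bounds for $D_m$ in Theorems 2 and 3 are attained, up to a constant, by ReLU networks with two hidden layers. The first layer has width $m$, and the width of the second is unrestricted.

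## 7 Conclusions and discussion

The uniform error for Barron functionals is governed by the decay exponent of the inputs. When this exponent is below $1/2$, the first layer limits the rate, and further Barron smoothness improves only a logarithm. Bounded interaction order improves the exponent itself.

Some points are not settled here. On boxes ($p=\infty$), and for two-layer ReLU networks, we have determined the power of $m$ but in general not the power of $\log m$. Theorem 3 is proved only for $s=2$ and $\alpha<1/2$. The optimal cosine networks use difference quotients, and we have not bounded their weights.

## References

1. Y. Yang and Y. Xiang. Approximation of functionals by neural network without curse of dimensionality. arXiv:2205.14421, 2022.
2. L. Lu, P. Jin and G. E. Karniadakis. DeepONet: Learning nonlinear operators for identifying differential equations based on the universal approximation theorem of operators. arXiv:1910.03193, 2019.
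3. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
4. J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory* 64, 2018.
5. S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.
6. S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
7. S. Jiao. ReLU neural network approximation to smooth functional operator: Dimensional decay and error analysis. arXiv:2609.15355, 2026.
8. S. Jiao and I. W. McKeague. Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210, 2026.
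9. P. G. Constantine, E. Dow and Q. Wang. Active subspace methods in theory and practice: Applications to kriging surfaces. *SIAM J. Sci. Comput.* 36, 2014.
10. Yu. Malykhin. Widths and rigidity. arXiv:2205.03453, 2022.
11. N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.
12. A. Cohen, R. DeVore and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.* 9, 2011.
13. A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
16. P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.
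17. H. Triebel. *Function Spaces and Wavelets on Domains*. European Mathematical Society, 2008.
18. M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

## Appendix: Known Theorems Used in the Proofs

**Theorem A (Symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12]).** *Let $X_1,\dots,X_m$ be independent, bounded, separable real processes indexed by $K$. Let $\varepsilon_j$ be independent uniform signs, independent of the processes. Then*
$$\mathbb E\sup_{b}\Big|\sum_j\big(X_j(b)-\mathbb EX_j(b)\big)\Big|\le2\,\mathbb E\sup_b\Big|\sum_j\varepsilon_jX_j(b)\Big|.$$
*If $Z\subset\mathbb R^m$ is bounded and the $\psi_j$ are $1$-Lipschitz with $\psi_j(0)=0$, then*
$$\mathbb E\sup_{z\in Z}\Big|\sum_j\varepsilon_j\psi_j(z_j)\Big|\le2\,\mathbb E\sup_{z\in Z}\Big|\sum_j\varepsilon_jz_j\Big|.$$

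The processes in Lemma 1 are continuous in the product topology, and hence separable.

**Theorem B (Bonami's inequality [15, Theorem 9.21]).** *If $g$ is a real Walsh polynomial of degree at most $d$ and $a\ge2$, then $\|g\|_{L^a}\le(a-1)^{d/2}\|g\|_{L^2}$ for the uniform measure on the discrete cube.*

**Theorem C ([16]).** *The signs of ReLU networks with a fixed architecture having one hidden layer and $W$ parameters form a class of VC dimension at most $CW\log W$, where $C$ is an absolute constant.*

**Theorem D ([17, Section 1.3]).** *Let $\gamma>0$ and $1\le p,a\le\infty$. For a sufficiently regular periodic wavelet basis scaled as in Section 6.1, let $b^{(j)}$ be the vector of the $\asymp2^{jd}$ coefficients of $v$ at level $j$. Then*
$$\|v\|_{B^\gamma_{p,a}(\mathbb T^d)}\asymp\Big|\big(2^{j(\gamma-d/p)}|b^{(j)}|_p\big)_{j\ge0}\Big|_a .$$

**Theorem E ([18]).** *ReLU networks with one hidden layer are dense in $C(Z)$ for every compact set $Z\subset\mathbb R^m$.*
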